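\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\EW}{\texttt{ClipEW}}
\newcommand{\SMT}{\texttt{ClipSMT}}

\begin{document}

\title{Polylogarithmic Chernoff Regret\\ for Adaptive Testing of the Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive allocation in a randomized experiment is usually judged by its Neyman regret, a measure of excess variance.
This paper determines the cost of learning the allocation when the objective is instead to accumulate valid evidence of a treatment effect.
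We define the Chernoff regret as the shortfall in expected log-evidence relative to an oracle that chooses both the allocation and the test statistic.
For $K$ arms and bounded outcomes, we prove that its minimax value is of order $K\log^3T$, with absolute constants.
The rate is the same in the superpopulation and fixed-design settings, and it requires no condition on the variances, the effect size or the optimal allocation.
The upper bound is attained by Clipped Exponential Weights (\EW), a universal portfolio that also chooses the design.
As a consequence, we obtain a sequential test whose expected sample size matches Chernoff's lower bound with leading constant one, up to an explicit additive term, for every instance and every level.
\end{abstract}

\section{Introduction}

Most randomized experiments are run to establish that a treatment works.
Each unit is costly, so one would like to reach this conclusion as early as a valid test allows.
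The speed at which evidence accumulates depends on the treatment assignment probability, or \emph{allocation}, and the best allocation depends on the unknown outcomes.
An adaptive experiment must learn it along the way.

Recent work measures the cost of this learning by the Neyman regret, the excess variance of an estimate of the Average Treatment Effect (ATE).
\citet{dai} obtain regret of order roughly $\sqrt T$ for a fixed sequence of potential outcomes.
\citet{nrs24} obtain $\widetilde O(\log T)$ for outcomes sampled from a superpopulation, and reduce the dependence on problem parameters from exponential to polynomial.
They work with bounded outcomes so that their design can be paired with sequential tests.

These results leave open what such a test loses by not knowing the allocation.
Variance alone does not determine the power of a test that is valid in finite samples.
The regret bounds also deteriorate as the optimal allocation becomes extreme, which is when adaptivity is most useful, and they suggest a large price for giving up the superpopulation model.
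The theory of sequential design begun by \citet{chernoff} does address testing, but its sharp guarantees take effect as the level tends to zero with the instance held fixed.

In this paper, we determine this loss up to absolute constants.
We measure evidence by the logarithm of an e-value and compete with the best fixed pair of allocation and statistic.
With two arms, the minimax regret is $\Theta(\log^3T)$.
No problem parameter appears in the bound, and arbitrary outcome sequences are no harder than i.i.d.\ ones.
We then give a level-$\alpha$ sequential test whose sample size $\tau$ satisfies
\[
\frac{\log(1/\alpha)}{I}\;\le\;\E\tau\;\le\;\frac{\log(1/\alpha)+CL^2\big(L+\log_+(1/I)\big)}{I},
\qquad L=\log\big(64\log(e/\alpha)\big),
\]
on every bounded instance with positive ATE.
Here $I$ is Chernoff's information rate, $C$ is absolute, and the lower bound holds for all designs and tests.
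The same design also attains this leading term with a test that is valid for the sample ATE of an arbitrary sequence of units.

\section{Related Works}

Adaptive Neyman allocation has been studied asymptotically by \citet{cook}, among others, and nonasymptotically by \citet{dai}, \citet{li} and \citet{nrs24,nrs25}.
In the fixed-design setting, \citet{noarov} obtain logarithmic Neyman regret when the outcomes are bounded away from zero, while \citet{chen} prove a $\sqrt T$ lower bound under moment conditions.
For the related problem of stratified sampling, the worst-case rate without a lower bound on the variances is $T^{2/3}$ on this scale \citep{carpentier}.

The information rate of \citet{chernoff} is attained as $\alpha\to0$ by tracking algorithms, in exponential families \citep{garivier} and in nonparametric classes \citep{agrawal}.
\citet{juneja} study half-space hypotheses such as ours, and \citet{degenne26} characterize the optimal rate in general models.
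\citet{degenne19} give finite sample bounds for exponential families.
For reward maximization, \citet{wagenmaker} show that the difficulty of learning the optimal allocation governs when instance-optimal behavior begins.

Our statistics are betting martingales built from importance-weighted outcomes, as in \citet{karampatziakis} and \citet{ws24}.
When the data distribution is not under the statistician's control, the universal portfolio of \citet{cover} learns the best bet with $O(\log T)$ regret and yields asymptotically optimal tests \citep{orabona,ws25}.
\citet{sandoval} add a choice of arm for testing a global null, where the oracle plays a single arm.
\citet{yu} choose a design and an e-value together to maximize worst-case growth.
\citet{ramdas} lists adaptive allocation between two streams as a direction for log-optimal two-sample testing.

Our algorithm draws on exploration by optimization \citep{lattimore,foster} and on the use of log-concavity in continuous exponential weights \citep{ito}.
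Passing from an inequality for every distribution to one for every outcome is familiar from the theory of mixability \citep{vanerven}.
For a fixed bet, our problem is an entropy-regularized bandit, for which polylogarithmic stochastic regret is known \citep{zhao}.
That curvature disappears when the bet is learned too, and our main technical step is to find a substitute for it.

\section{Preliminaries}

\paragraph{Problem Setup.}
There are $K\ge2$ arms, indexed by $a\in\{0,\dots,K-1\}$.
An \emph{instance} $\nu$ assigns a distribution $\nu(a)$ on $[0,1]$ to each arm, and its \emph{effect} is
\[
\Delta(\nu)=\sum_a\E_{X\sim\nu(a)}[X]-1.
\]
For potential outcomes $Y(0),Y(1)\in[0,1]$, we record $X=Y(1)$ under treatment and $X=1-Y(0)$ under control, so that $\Delta$ is the ATE.
The same form covers the comparison of two stochastic policies on $K$ actions.
If $d$ is the difference of their probability vectors, we record $Y(a)$ when $d_a\ge0$ and $1-Y(a)$ otherwise, multiplied by $2|d_a|/\|d\|_1$.
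Then $\Delta$ is a positive multiple of the difference in policy values.

Let $\cF_t$ be generated by $(A_i,X_i)_{i\le t}$.
In round $t$, the algorithm chooses an $\cF_{t-1}$-measurable allocation $\pi_t$, draws $A_t\sim\pi_t$, and observes $X_t\sim\nu_t(A_t)$.
The \emph{environment} $(\nu_t)$ is any sequence of instances with $\nu_t$ measurable with respect to $\cF_{t-1}$.
In the \emph{superpopulation} setting, $\nu_t=\nu$ for all $t$.
In the \emph{fixed-design} setting, the $\nu_t(a)$ are point masses chosen in advance.

An environment is \emph{null} if $\Delta(\nu_t)\le0$ for all $t$.
This allows arbitrary time trends in the outcomes.
A \emph{valid procedure} is an allocation rule together with an $\cF_T$-measurable statistic $W_T\in[0,\infty)$ such that $\E W_T\le1$ in every null environment.

\paragraph{Betting on the Horvitz--Thompson Estimator.}
A \emph{strategy} is a triple $z=(p,b,\lambda)$.
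The allocation $p$ is a probability vector in $\mathbb R^K$, and the \emph{bet} $(b,\lambda)$ is a probability vector in $\mathbb R^{K+1}$.
Let $\cZ$ be the set of strategies, and write $q_a(x)=b_a+\lambda x$.
Playing $z_t=(\pi_t,b_t,\lambda_t)$ updates the \emph{wealth} by
\begin{equation}\label{eq:wealth}
W_t=W_{t-1}\,\frac{b_{t,A_t}+\lambda_tX_t}{\pi_{t,A_t}},\qquad W_0=1.
\end{equation}
The factor has conditional mean at most $1+\lambda_t\Delta(\nu_t)$, so $W_t$ is a supermartingale in every null environment.
For two arms and $\lambda>0$, the factor equals
\[
1+\lambda\,(Y-m)\left(\frac{\mathbf 1[A=1]}{p_1}-\frac{\mathbf 1[A=0]}{p_0}\right),\qquad m=\frac{p_1-b_1}{\lambda},
\]
which is a bet on a centered Horvitz--Thompson term.
The expected log-growth of $z$ is
\[
G_\nu(z)=\sum_a\E_{\nu(a)}f_a(z,X),\qquad f_a(z,x)=p_a\log\frac{q_a(x)}{p_a},
\]
with $f_a=0$ when $p_a=0$.
Each $f_a$ is concave in $z$, and $G_\nu\le\log K$ because $q_a\le1$.

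\paragraph{The Chernoff Rate.}
Let $I(\nu)=\sup_{z\in\cZ}G_\nu(z)$.
No test can exceed this rate, even one that assumes i.i.d.\ outcomes.
This is a form of a known duality \citep{honda,juneja}, and we include a proof in Appendix~\ref{app:duality}.

\begin{lemma}\label{lem:duality}
If $\Delta(\nu)>0$, then
\[
0<I(\nu)=\sup_p\inf_{\Delta(\nu')\le0}\sum_ap_a\KL\big(\nu(a)\,\|\,\nu'(a)\big)=\inf_{\Delta(\nu')\le0}\max_a\KL\big(\nu(a)\,\|\,\nu'(a)\big).
\]
Fix any allocation rule.
If $W_T\ge0$ and $\E_{\nu'}W_T\le1$ for all null instances $\nu'$, then $\E_\nu\log W_T\le TI(\nu)$.
If $\tau$ is a stopping time and $\Prob_{\nu'}(\tau<\infty)\le\alpha$ for all such $\nu'$, then $\E_\nu\tau\ge\log(1/\alpha)/I(\nu)$.
\end{lemma}

\paragraph{The Chernoff Regret.}
We define the \emph{Chernoff regret} of a valid procedure as
\[
\Reg_T=\sup_{z\in\cZ}\E\sum_{t=1}^TG_{\nu_t}(z)-\E\log W_T.
\]
In the superpopulation setting the benchmark is $TI(\nu)$.
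In the fixed-design setting it is the expected log-wealth of the best fixed strategy, chosen with all potential outcomes in view.
For intuition, expanding the two-arm growth to second order in $\lambda$ gives $\lambda\Delta-\frac{\lambda^2}{2}\sum_a\E(Y(a)-m)^2/p_a$.
Minimizing the variance therefore corresponds to the quadratic approximation of our objective.

\paragraph{Notation.}
We write $N_t(a)$ for the number of times arm $a$ is played by round $t$, and $\log_+x=\max(\log x,0)$.
The symbols $c,C$ denote positive absolute constants that may change between occurrences.

\section{Algorithm}

This section introduces \EW, states the regret and sample size bounds, and compares them with earlier results.
Proofs are in the appendices.

\subsection{The \EW{} Algorithm}

Fix $\gamma\in(0,\frac1{32K}]$ and let $L=\log(1/\gamma)>4$.
We clip both the allocation and the bet by restricting to
\[
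\cZ_\gamma=\{z\in\cZ:\ p_a\ge\gamma\text{ and }b_a\ge\gamma\text{ for all }a\}.
\]
The neutral strategy $z_\circ$, with $p_a=b_a=1/K$ and $\lambda=0$, has $f_a\equiv0$.
By concavity, every $z\in\cZ$ has a clipped version that loses only a \emph{fraction} of its growth:
\begin{equation}\label{eq:clip}
z'=(1-K\gamma)z+K\gamma z_\circ\in\cZ_\gamma,\qquad G_\nu(z')\ge(1-K\gamma)G_\nu(z).
\end{equation}

We maintain exponential weights $\rho_t$ on $\cZ_\gamma$ using importance-weighted estimates of the growth.
These estimates are concave, so $\rho_t$ is log-concave.
Cover's algorithm would play the mean of $\rho_t$, but its analysis needs exp-concavity, which fails here because the growth can be linear and nonconstant along a segment.
Instead we play a minimizer of
\[
\Phi_\rho(\bar z)=\sum_a\max_{x\in[0,1]}\Phi_{\rho,a}(\bar z,x),\qquad
\Phi_{\rho,a}(\bar z,x)=\bar p_a\int\exp\left(\eta\,\frac{f_a(z,x)-f_a(\bar z,x)}{\bar p_a}\right)\rho(dz).
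\]
This is a convex problem in $2K-1$ variables.
Ties are broken measurably.

\begin{algorithm}
\caption{\EW}
\begin{algorithmic}
\STATE \textbf{Input:} clipping level $\gamma$. Set $\eta=c_0/L^2$, with $c_0$ from Lemma~\ref{lem:step}.
\FOR{$t=1,2,\dots$}
\STATE Let $\rho_t$ have density proportional to $\exp\big(\eta\sum_{i<t}\widehat g_i(z)\big)$ on $\cZ_\gamma$
\STATE Choose $z_t=(\pi_t,b_t,\lambda_t)$ to minimize $\Phi_{\rho_t}$ over $\cZ_\gamma$
\STATE Draw $A_t\sim\pi_t$, observe $X_t$, and update $W_t$ by \eqref{eq:wealth}
\STATE Set $\widehat g_t(z)=f_{A_t}(z,X_t)/\pi_{t,A_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Understanding the Finite Sample Behavior of \EW}

The growth has no uniform curvature in the allocation: with $\lambda=0$ and $b=p$, every allocation has growth zero.
Our first lemma shows that the noise vanishes whenever the curvature does.

Fix $\nu$ and let $z^*$ maximize $G_\nu$ over $\cZ_\gamma$, taking $z^*=z_\circ$ if the maximum is zero.
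Write
\[
\Gamma(z)=G_\nu(z^*)-G_\nu(z),\qquad \ell_a=\log\frac{q_a(X)}{p_a},\qquad \psi(v)=e^v-1-v,
\]
where $X\sim\nu(a)$.
Starred quantities are evaluated at $z^*$.

\begin{lemma}\label{lem:curvature}
There is $r\ge G_\nu(z^*)$ such that, for all $z\in\cZ_\gamma$,
\[
\sum_ap_a\E\psi(\ell_a-\ell_a^*)\le\Gamma(z),\qquad
\max_a\E(\ell_a^*)^2\le3Lr,\qquad
r\sum_a\big(\sqrt{p_a}-\sqrt{p_a^*}\big)^2\le CL\,\Gamma(z).
\]
\end{lemma}

The second inequality bounds the noise in the gradient with respect to the allocation, and the third bounds the curvature from below.
The instance enters both through $r$, which cancels and leaves a factor $L^2$.
Importance weights could still be large for some strategies, but a log-concave distribution gives such strategies little mass.
Together these facts control each round of the algorithm.

\begin{lemma}\label{lem:step}
There is an absolute constant $c_0>0$ such that, with $\eta=c_0/L^2$, every log-concave probability measure $\rho$ on $\cZ_\gamma$ satisfies $\min_{\cZ_\gamma}\Phi_\rho\le1$.
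\end{lemma}

\subsection{Bounding the Chernoff Regret}

\begin{theorem}\label{thm:upper}
In every environment, for every $z\in\cZ_\gamma$ and every bounded stopping time $\tau\ge1$, \EW{} satisfies
\begin{equation}\label{eq:stopped}
\E\log W_\tau\ge\E\sum_{t=1}^\tau G_{\nu_t}(z)-CKL^2\log(e\,\E\tau).
\end{equation}
In particular, with $\gamma=1/(32KT)$,
\[
\Reg_T\le CK\log^3(eKT).
\]
\end{theorem}

Knowledge of $T$ can be removed (Appendix~\ref{app:clipping}).
The next result shows that all three logarithms are necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $T_0$ such that, for all $K\ge2$ and $T\ge\max(T_0,K^{10})$, every valid procedure has
\[
\Reg_T\ge cK\log^3T
\]
on some superpopulation instance, and also on some fixed design.
\end{theorem}

In the hard instances, treatment usually yields a small outcome and occasionally a large one.
The optimal allocation is then exponentially sensitive to the frequency of the large outcome.
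Relative errors in that frequency are amplified by a factor of order $\log T$, so round $t$ costs about $K\log^2(T)/t$.

\subsection{Bounding the Sample Size}

Since \eqref{eq:stopped} holds at stopping times, it controls the length of a sequential test.
We consider two tests, both using the allocations of \EW.
The first monitors $W_t$.
The second monitors Cover's mixture of constant bets,
\[
\widetilde W_t=\int\prod_{i\le t}\frac{b_{A_i}+\lambda X_i}{\pi_{i,A_i}}\,d(b,\lambda),
\]
where $d(b,\lambda)$ is the uniform probability measure on the simplex.
Let $\tau$ and $\widetilde\tau$ be the first times at which these statistics reach $1/\alpha$.

\begin{theorem}\label{thm:size}
Fix $\alpha\in(0,1)$ and run \EW{} with $\gamma=1/(32K\log(e/\alpha))$.
For an instance $\nu$ with $\Delta(\nu)>0$, write $I=I(\nu)$ and $B=KL^2\big(L+\log_+(1/I)\big)$.
\begin{enumerate}
\item[(a)] In every null environment, $\Prob(\tau<\infty)\le\alpha$. For every such $\nu$,
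\[
\E_\nu\tau\le\frac{\log(1/\alpha)+CB}{I}.
\]
\item[(b)] In every environment, null or not, $\Prob\big(\widetilde\tau<\infty,\ \sum_{t\le\widetilde\tau}\Delta(\nu_t)\le0\big)\le\alpha$. For every such $\nu$,
\[
\E_\nu\widetilde\tau\le\frac{\log(1/\alpha)}{I}+\frac{CL^2B}{I^2}.
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:duality}, a design and test tailored to $\nu$ still need $\log(1/\alpha)/I$ units on average.
Part (a) is within a factor $1+CB/\log(1/\alpha)$ of this, and $B$ depends on the instance only through $\log_+(1/I)$.
In a fixed design, a rejection in part (b) certifies that the ATE of the units enrolled so far is positive, even if individual effects change sign.
This design-based guarantee therefore costs nothing at first order as $\alpha\to0$, although our bound on the remainder is larger.

\subsection{Comparisons with Prior Work}

\paragraph{Comparison with \citet{nrs24}.}
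Their bound for \SMT{} is polynomial in the inverse Neyman allocation and the inverse second moments, and it assumes a superpopulation.
Theorem~\ref{thm:upper} has neither restriction.
The criteria differ, however, and our theorem does not bound the Neyman regret.
Conversely, Section~\ref{sec:example} shows that \SMT{} can have linear Chernoff regret whatever statistic it is paired with.

\paragraph{Comparison with \citet{chen}.}
They interpret the gap between $\sqrt T$ and $\log T$ Neyman regret, as do \citet{nrs24}, through the gap between adversarial and stochastic bandits.
For evidence from bounded outcomes, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the two settings have the same minimax rate.
This is consistent with their lower bound, which concerns variance under moment conditions.

\paragraph{Comparison with \citet{degenne19} and \citet{sandoval}.}
The finite sample bounds of the former cover more general hypotheses, within exponential families.
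They rest on learners with $\sqrt t$ regret, and so have remainders of order at least $\sqrt{\log(1/\alpha)}$ with instance-dependent coefficients.
The latter prove optimality as $\alpha\to0$ for a different null.
To our knowledge, Theorem~\ref{thm:size}(a) is the first bound for adaptive testing of the ATE with leading constant one and an overhead $I\,\E\tau-\log(1/\alpha)$ that is logarithmic in $1/I$ and polynomial in $\log\log(1/\alpha)$, uniformly over bounded instances.

\section{An Example}\label{sec:example}

A simple instance shows how far the two objectives can diverge.
Let $Y(0)\equiv0$ and $Y(1)\equiv s\in(0,1)$.
Jensen's inequality gives $G_\nu(z)\le\log(1+\lambda s)$, with equality at $\lambda=1$ and $p_1=s/(1+s)$.
Hence $I=\log(1+s)$, and for small $s$ the oracle assigns almost every unit to control.
It does so to rule out rare large control outcomes.

Indeed, replacing the control distribution by $\mathrm{Bernoulli}(s)$ gives a null instance.
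The change of measure in Appendix~\ref{app:duality} then shows that every valid procedure has
\[
\E\log W_T\le\E N_T(0)\,\log\frac1{1-s}.
\]
For small $s$, the balanced design thus collects at most about half of the oracle's evidence.
\SMT{} estimates the control second moment as zero and assigns control with probability $\frac12t^{-1/3}$, so it collects $O(T^{2/3})$.
\EW{} collects at least $T\log(1+s)-O(\log^3T)$.

\section{Conclusion}

Learning the allocation and the test statistic together costs $\Theta(K\log^3T)$ in log-evidence, for i.i.d.\ and arbitrary bounded outcomes alike.
This gives a finite sample version of Chernoff's theorem for the ATE.

Several questions remain.
Our constants are conservative and we have not implemented \EW, so a simpler algorithm with the same guarantee would be valuable.
At a fixed level, the term $\log_+(1/I)$ in Theorem~\ref{thm:size} can likely be reduced to an iterated logarithm.
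Theorem~\ref{thm:lower} uses validity under history-dependent nulls, and we do not know the minimax rate for tests that need only be valid for i.i.d.\ data.
Finally, it would be useful to allow covariates.

\appendix

\section{Analysis of \EW}

\subsection{Preliminaries}

On $\cZ_\gamma$ we have $p_a,q_a(x)\in[\gamma,1]$, so $|\ell_a|\le L$ and $|G_\nu|\le L$.
We use the function
\[
\varphi(y)=\frac{y^2}{1+|y|}.
\]
The elementary properties of $\varphi$ and $\psi$ used below are collected in Lemma~\ref{lem:elementary}.

\subsection{Bounding the Chernoff Regret (Theorem~\ref{thm:upper})}

Note that $\log W_t=\sum_{i\le t}\widehat g_i(z_i)$ and $\E[\widehat g_t(z)\mid\cF_{t-1}]=G_{\nu_t}(z)$.
Define
\[
Z_t=\int\exp\Big(\eta\sum_{i\le t}\widehat g_i(z')-\eta\log W_t\Big)\rho_1(dz').
\]
By Lemma~\ref{lem:step},
\[
\E[Z_t/Z_{t-1}\mid\cF_{t-1}]=\sum_a\E_{\nu_t(a)}\Phi_{\rho_t,a}(z_t,X)\le\Phi_{\rho_t}(z_t)\le1.
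\]
Optional stopping and Jensen's inequality give $\E\log Z_\tau\le0$.

We now use the shrinking argument of \citet{blum}.
For $\epsilon\in(0,1]$, the set $\mathcal S=(1-\epsilon)z+\epsilon\cZ_\gamma$ has $\rho_1(\mathcal S)=\epsilon^{2K-1}$.
By concavity, $G_{\nu_t}\ge G_{\nu_t}(z)-2L\epsilon$ on $\mathcal S$.
Restrict the integral defining $Z_\tau$ to $\mathcal S$, apply Jensen's inequality to the uniform distribution on $\mathcal S$, and take expectations.
This gives
\[
0\ge(2K-1)\log\epsilon+\eta\Big(\E\sum_{t\le\tau}G_{\nu_t}(z)-2L\epsilon\,\E\tau-\E\log W_\tau\Big).
\]
Taking $\epsilon=1/\E\tau$ proves \eqref{eq:stopped}.
By \eqref{eq:clip}, passing from $\cZ_\gamma$ to $\cZ$ adds at most $K\gamma T\log K$ to the regret at time $T$.
This is at most $\log K$ when $\gamma=1/(32KT)$. \qed

\subsection{Curvature (Lemma~\ref{lem:curvature})}\label{app:curvature}

Write $G=G_\nu$ and $u_a=e^{-\ell_a^*}=p_a^*/q_a^*(X)$.
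At $z^*$,
\[
\partial_{p_a}G=\E\ell_a^*-1,\qquad\partial_{b_a}G=\E u_a,\qquad\partial_\lambda G=\sum_a\E[Xu_a]=:\kappa.
\]
Since $q_a(X)u_a=p_ae^{\ell_a-\ell_a^*}$, substitution gives
\[
\Gamma(z)=\sum_ap_a\E\psi(\ell_a-\ell_a^*)+\langle\nabla G(z^*),z^*-z\rangle.
\]
The last term is nonnegative by optimality, which proves the first inequality.
If $G(z^*)=0$, then $\ell_a^*\equiv0$ and we take $r=0$.
Assume from now on that $G(z^*)>0$.
Then $\lambda^*>0$, since $G(p,b,0)=-\KL(p\|b)\le0$.

\paragraph{Optimality conditions.}
Set
\[
r=\max_a\E\ell_a^*\in[G(z^*),L],\qquad\zeta_a=r-\E\ell_a^*,\qquad\mu_a=\kappa-\E u_a.
\]
Moving mass between two coordinates of $p^*$ shows that $\zeta_a=0$ unless $p_a^*=\gamma$.
Moving mass between $\lambda^*$ and $b_a^*$ shows that $\mu_a\ge0$, and that $\mu_a=0$ unless $b_a^*=\gamma$.
Therefore
\begin{equation}\label{eq:gap}
\Gamma(z)=\sum_a\Gamma_a,\qquad
\Gamma_a=p_a\E\psi(\ell_a-\ell_a^*)+\zeta_a(p_a-\gamma)+\mu_a(b_a-\gamma),
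\end{equation}
and every term is nonnegative.
Moreover,
\[
1=\sum_a\E[q_a^*(X)u_a]=\kappa-\gamma\sum_a\mu_a,\qquad G(z^*)=r-\gamma\sum_a\zeta_a.
\]
In particular $\kappa\ge1$.
Let $R=r+\kappa-1$.
For every arm, $\E\psi(-\ell_a^*)+\mu_a+\zeta_a=R$, and so
\begin{equation}\label{eq:R}
R-G(z^*)=\gamma\sum_a(\mu_a+\zeta_a)\le K\gamma R.
\end{equation}
Hence $R\le2r$ and $\E(\ell_a^*)^2\le(2+L)\E\psi(-\ell_a^*)\le3Lr$.
This is the second inequality.

\paragraph{A bound for each arm.}
Let
\[
\Lambda=\frac{\lambda}{\lambda^*},\qquad\delta_a=\frac{\Lambda p_a^*}{p_a}-1,\qquad\xi_a=\frac{b_a-\Lambda b_a^*}{p_a}.
\]
Thus $\delta_a$ is the relative error in the slope of $x\mapsto q_a(x)/p_a$.
We claim that
\begin{equation}\label{eq:arm}
r\,p_a\varphi(\delta_a)\le480L\,\Gamma_a+8r\gamma\,\varphi(\Lambda-1).
\end{equation}
Drop the index $a$, except on $\Gamma_a$.
Since $q=\Lambda q^*+p\xi$, we have
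\[
Q:=e^{\ell-\ell^*}-1=\delta+\xi u,\qquad p\,\E\varphi(Q)\le2\Gamma_a.
\]
If $|\E Q|\ge|\delta|/2$, then $\varphi(\delta)\le4\E\varphi(Q)$, and \eqref{eq:arm} follows from $r\le L$.
Otherwise, with $\bar u=\E u$, we have $|\xi|\bar u\ge|\delta|/2$ and so $\varphi(\delta)\le4\varphi(\xi\bar u)$.
Let $J=\E\varphi(u/\bar u-1)$.
Because $|\log(u/\bar u)|\le2L$ and $|\log\bar u|\le L$,
\[
r=\E\psi\big(\log(u/\bar u)\big)-\log\bar u+\zeta\le5LJ+2L(1-\bar u)_++\zeta.
\]
One of the three terms on the right is at least $r/3$.

\emph{Case 1: $r\le15LJ$.}
Here $\varphi(\xi\bar u)J\le\E\varphi(\xi(u-\bar u))=\E\varphi(Q-\E Q)\le4\E\varphi(Q)$.
Thus $rp\varphi(\delta)\le480L\Gamma_a$.

For the other two cases, note that $p\ge\gamma$ and convexity give, for all real $x,y$,
\begin{equation}\label{eq:split}
p\,\varphi\big((x+\gamma y)/p\big)\le2|x|+2\gamma\varphi(y).
\end{equation}

\emph{Case 2: $r\le6L(1-\bar u)$.}
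Then $\bar u<1$ and $\mu\ge1-\bar u>0$.
So $b^*=\gamma$ and $p\xi=(b-\gamma)-\gamma(\Lambda-1)$.
Using $\varphi(\delta)\le4\varphi(\xi)$ and \eqref{eq:split},
\[
rp\varphi(\delta)\le8r(b-\gamma)+8r\gamma\varphi(\Lambda-1)\le48L\Gamma_a+8r\gamma\varphi(\Lambda-1).
\]

\emph{Case 3: $r\le3\zeta$.}
Then $p^*=\gamma$ and $p\delta=\gamma(\Lambda-1)-(p-\gamma)$.
By \eqref{eq:split}, $rp\varphi(\delta)\le6\Gamma_a+2r\gamma\varphi(\Lambda-1)$.
This completes the proof of \eqref{eq:arm}.

\paragraph{Combining the arms.}
Let $S=\sum_ap_a\varphi(\delta_a)$.
Since $\sum_ap_a\delta_a=\Lambda-1$, Jensen's inequality gives $\varphi(\Lambda-1)\le S$.
Summing \eqref{eq:arm} and using $8K\gamma\le1/4$ yields $rS\le640L\Gamma(z)$.
The vectors $\sqrt p$ and $\sqrt{p^*}$ have unit length and inner product $\beta\in[0,1]$, so
\[
2S\ge\big\|\sqrt\Lambda\sqrt{p^*}-\sqrt p\big\|_2^2\ge1-\beta^2\ge1-\beta=\tfrac12\big\|\sqrt{p^*}-\sqrt p\big\|_2^2.
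\]
The third inequality follows. \qed

\subsection{A Single Round (Lemma~\ref{lem:step})}

The map $(y,p)\mapsto pe^{y/p}$ is jointly convex and increasing in $y$, and $-f_a(\cdot,x)$ is convex.
So $\Phi_{\rho,a}(\bar z,x)$ is convex in $\bar z$.
It is also jointly continuous.
We have $\Phi_\rho(\bar z)=\max_\nu\sum_a\E_{\nu(a)}\Phi_{\rho,a}(\bar z,X)$, and the set of instances is convex and weakly compact.
By Sion's minimax theorem, it suffices to find, for each fixed $\nu$, a point $\bar z\in\cZ_\gamma$ at which this sum is at most one.

Fix $\nu$, let $\bar\Gamma=\E_\rho\Gamma(z)$, and take
\[
\bar z=\tfrac12\big(z^*+\E_\rho z\big).
\]
Then $p_a^*\le2\bar p_a$, $\E_\rho p_a\le2\bar p_a$ and, by convexity, $\Gamma(\bar z)\le\bar\Gamma/2$.
With $D_a=(f_a(z,X)-f_a(\bar z,X))/\bar p_a$,
\begin{equation}\label{eq:expand}
\sum_a\E_{\nu(a)}\Phi_{\rho,a}(\bar z,X)=1+\eta\big(\Gamma(\bar z)-\bar\Gamma\big)+\sum_a\bar p_a\E_{\nu(a)}\E_\rho\psi(\eta D_a).
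\end{equation}

Fix $a$ and $X=x$.
We have $|D_a|\le L(1+p_a/\bar p_a)$, and $1+p_a/\bar p_a$ is a nonnegative affine function of $z$ with $\rho$-mean at most $3$.
If $c_0$ is below an absolute threshold, Lemma~\ref{lem:borell} gives $\E_\rho e^{2\eta|D_a|}\le2$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:four}
\E_\rho\psi(\eta D_a)\le\eta^2\|D_a\|_{L^4(\rho)}^2.
\end{equation}

Let $F(z)=f_a(z,x)-f_a(z^*,x)$ and $v=\ell_a-\ell_a^*$, so that $F=(p_a-p_a^*)\ell_a^*+p_av$.
Let $\sigma$ be either $\rho$ or the point mass at $\bar z$.
In both cases $\E_\sigma p_a\le2\bar p_a$.
We bound the two parts of $F$ in $L^4(\sigma)$.
First, by Lemma~\ref{lem:borell} and Cauchy--Schwarz,
\[
\|p_a-p_a^*\|_4^2\le C\big(\E_\sigma|p_a-p_a^*|\big)^2\le C\bar p_a\,\E_\sigma\big(\sqrt{p_a}-\sqrt{p_a^*}\big)^2.
\]
Second, $V=p_a(e^v-1)=q_a(x)e^{-\ell_a^*}-p_a$ is affine in $z$.
Since $|v|\le2L$, we have $p_a|v|\le(1+2L)\min(|V|,p_a)$.
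Lemma~\ref{lem:borell} then gives $\|p_av\|_4\le CL\min(\E_\sigma|V|,\E_\sigma p_a)$.
On the other hand, by Cauchy--Schwarz,
\[
\E_\sigma[p_a\psi(v)]\ge\E_\sigma\frac{V^2}{2(p_a+|V|)}\ge\frac{(\E_\sigma|V|)^2}{2(\E_\sigma p_a+\E_\sigma|V|)}\ge\frac{\min(\E_\sigma|V|,\E_\sigma p_a)^2}{8\bar p_a}.
\]
Combining these bounds,
\[
\frac{\|F\|_{L^4(\sigma)}^2}{\bar p_a}\le C(\ell_a^*)^2\,\E_\sigma\big(\sqrt{p_a}-\sqrt{p_a^*}\big)^2+CL^2\,\E_\sigma[p_a\psi(v)].
\]

Now average over $x\sim\nu(a)$ and sum over $a$.
By Lemma~\ref{lem:curvature}, the right side becomes at most $CL^2\E_\sigma\Gamma\le CL^2\bar\Gamma$.
Since $\bar p_aD_a=F(z)-F(\bar z)$, the triangle inequality and \eqref{eq:four} bound \eqref{eq:expand} by
\[
1-\tfrac12\eta\bar\Gamma+C\eta^2L^2\bar\Gamma.
\]
This $C$ does not depend on $c_0$, so the expression is at most one when $c_0\le1/(2C)$. \qed

\subsection{The Chernoff Rate (Lemma~\ref{lem:duality})}\label{app:duality}

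Along $p_a=1/K$, $b_a=(1-\lambda)/K$, the derivative of $G_\nu$ at $\lambda=0$ is $\Delta(\nu)$.
So $I(\nu)>0$.
For any $z$ and any null instance $\nu'$, the factor $q_A(X)/p_A$ has mean at most one under $\nu'$.
The Donsker--Varadhan inequality gives $G_\nu(z)\le\sum_ap_a\KL(\nu(a)\|\nu'(a))$.
Hence $I(\nu)\le\sup\inf\le\inf\max$.

For the reverse inequality, we use the quantities of Appendix~\ref{app:curvature}, noting that $G_\nu(z^*)>0$ by \eqref{eq:clip}.
Let $\nu'(a)$ be the measure with density $u_a/\kappa$ with respect to $\nu(a)$, plus an atom of mass $\mu_a/\kappa$ at zero.
These are probability measures whose means sum to one, so $\nu'$ is null.
By \eqref{eq:R},
\[
\KL\big(\nu(a)\|\nu'(a)\big)\le\E\ell_a^*+\log\kappa\le R\le\frac{I(\nu)}{1-K\gamma}.
\]
Letting $\gamma\to0$ proves the equalities.

Under any allocation rule, the divergence between the laws of the history under $\nu$ and $\nu'$ is $\sum_a\E_\nu N_T(a)\KL(\nu(a)\|\nu'(a))$.
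By Donsker--Varadhan, this bounds $\E_\nu\log W_T$.
If $\E_\nu\tau<\infty$, Wald's identity gives the same formula at $\tau$.
Data processing for the event $\{\tau<\infty\}$ shows that this divergence is at least $\log(1/\alpha)$.
Optimizing over $\nu'$ proves both claims. \qed

\subsection{Bounding the Sample Size (Theorem~\ref{thm:size})}

\paragraph{Validity.}
Part (a) is Ville's inequality for $W_t$.
For part (b), insert the factor $\exp(-\lambda\sum_{i\le t}\Delta(\nu_i))$ in the integral defining $\widetilde W_t$.
Since $1+\lambda\Delta\le e^{\lambda\Delta}$, the result is a nonnegative supermartingale in every environment.
It is at least $\widetilde W_t$ whenever $\sum_{i\le t}\Delta(\nu_i)\le0$, so Ville's inequality applies again.

\paragraph{Sample size in (a).}
Let $h=\log(1/\alpha)$, fix $n\ge1$, and let $m=\E[\tau\wedge n]$.
Each factor of the wealth is at most $1/\gamma$, so $\log W_{\tau\wedge n}\le h+L$.
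By \eqref{eq:clip} and \eqref{eq:stopped},
\begin{equation}\label{eq:self}
(1-K\gamma)Im\le h+H\log(em)
\end{equation}
with $H=CKL^2$.
The inequality $\log y\le y-1$ gives $H\log(em)\le K\gamma Im+H\log\frac{H}{K\gamma I}$.
Since $K\gamma=1/(32(1+h))$, it follows that
\begin{equation}\label{eq:solved}
Im\le h+1+2H\log_+\frac{H}{K\gamma I}.
\end{equation}
The right side is at most $h+CB$.
Let $n\to\infty$.

\paragraph{Sample size in (b).}
Let $z_t'=(\pi_t,b^*,\lambda^*)$.
By \eqref{eq:gap} and Lemma~\ref{lem:elementary},
\[
\Gamma(z_t')\le\sum_a\pi_{t,a}\psi\Big(\log\frac{p_a^*}{\pi_{t,a}}\Big)+\Gamma(z_t)\le CL\big\|\sqrt{\pi_t}-\sqrt{p^*}\big\|_2^2+\Gamma(z_t)\le\frac{CL^2}{I}\Gamma(z_t).
\]
The last step uses Lemma~\ref{lem:curvature}, $r\ge I/2$ and $I\le L$.
With $m=\E[\widetilde\tau\wedge n]$, inequality \eqref{eq:stopped} at $z=z^*$ gives $\E\sum_{t\le\widetilde\tau\wedge n}\Gamma(z_t)\le CKL^2\log(em)$.

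Next, shrink the simplex of bets towards $(b^*,\lambda^*)$ by the factor $1/(t+1)$.
The shrunken set has measure $(t+1)^{-K}$, and $q_a\ge\frac t{t+1}q_a^*$ on it.
Thus
\[
\log\widetilde W_t\ge\sum_{i\le t}\log\frac{q_{A_i}^*(X_i)}{\pi_{i,A_i}}-K\log(t+1)-1.
\]
The $i$th summand has conditional mean $G_\nu(z^*)-\Gamma(z_i')$, and $\log\widetilde W_{\widetilde\tau\wedge n}\le h+L$.
So \eqref{eq:self} holds with $H=CKL^4/I$, and \eqref{eq:solved} gives the claim as $n\to\infty$. \qed

\section{The Lower Bound (Theorem~\ref{thm:lower})}

Set
\[
k=K-1,\qquad M=\tfrac15\log T,\qquad s=e^{-2M},\qquad\varepsilon=ks/M.
\]
By assumption $k\le e^{M/2}$.
We take $T_0$ large enough that $1/M$, $ke^{-M}$ and $M^2\varepsilon$ are smaller than any absolute constant needed below.

\subsection{Reduction to Betting Strategies}

We first show that on the outcome set $\mathcal X=\{0,s,1\}$, every valid statistic is dominated by a wealth of the form \eqref{eq:wealth}.
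See \citet{clerico} for the one-sample version of this fact.
Put $V_T=W_T$ and, for a history $\mathcal H$ of length $t-1$, define
\[
V_{t-1}(\mathcal H)=\max_{\nu'}\sum_a\pi_{t,a}\E_{\nu'(a)}V_t(\mathcal H,a,X),
\]
where $\nu'$ ranges over null instances supported on $\mathcal X$.
The maximizers form a null environment, so $V_0\le1$.
By linear programming duality, there is $\lambda'\ge0$ with
\[
V_{t-1}(\mathcal H)=\lambda'+\sum_ab_a',\qquad b_a'=\max_{x\in\mathcal X}\big\{\pi_{t,a}V_t(\mathcal H,a,x)-\lambda'x\big\}\ge0.
\]
Let $(b_t,\lambda_t)=(b',\lambda')/V_{t-1}$, or any bet if $V_{t-1}=0$.
Then $\pi_{t,A_t}V_t\le V_{t-1}(b_{t,A_t}+\lambda_tX_t)$.
The strategies $z_t=(\pi_t,b_t,\lambda_t)$ depend only on the history, and for every instance $\nu$ supported on $\mathcal X$,
\begin{equation}\label{eq:dominate}
\E_\nu\log W_T\le\sum_{t\le T}\E_\nu G_\nu(z_t).
\end{equation}

\subsection{The Hard Instances}

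For $\theta\in[\varepsilon,(1+1/M)\varepsilon]^k$, define $\nu_\theta$ as follows.
Arm $0$ always returns $1$.
Arm $a\ge1$ returns $1$ with probability $\theta_a$ and $s$ otherwise.

Let $\mathrm{kl}$ denote the Bernoulli divergence.
Define $r>0$ and $m_a\in(0,\theta_a)$ by
\begin{equation}\label{eq:system}
\mathrm{kl}(\theta_a,m_a)=r\quad(a\ge1),\qquad e^{-r}+ks+(1-s)\sum_{a\ge1}m_a=1.
\end{equation}
The first equations make each $m_a$ a decreasing function of $r$.
The left side of the last equation then decreases from a value above one to $ks<1$.
So there is a unique solution, which is smooth in $\theta$ by the implicit function theorem.
Put
\[
w_a=\frac{m_a}{\theta_a},\qquad y_a=\frac{1-\theta_a}{1-m_a}\in[\tfrac12,1].
\]

\paragraph{Size of $w_a$.}
We have $r=\theta_a\log(1/w_a)+(1-\theta_a)\log y_a$, and the second term lies in $[-\theta_a,0]$.
Thus $\log(1/w_a)\in[r/\theta_a,\,r/\theta_a+1]$.
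Since $r\ge1-e^{-r}\ge ks=M\varepsilon$, we get $w_a\le e^{1-M}$.
Then $1-e^{-r}\le(M+\frac12)\varepsilon$, and so $r\le(M+1)\varepsilon$.
Consequently
\begin{equation}\label{eq:w}
e^{-M-2}\le w_a\le e^{1-M}.
\end{equation}

\paragraph{Sensitivity of $w_a$.}
Differentiating \eqref{eq:system} gives $dm_j=v_j(\beta_j\,d\theta_j-dr)$ and $e^{-r}dr=(1-s)\sum_jdm_j$, where
\[
\beta_j=\log\frac1{w_jy_j}\ge M-1,\qquad v_j=\frac{m_j(1-m_j)}{\theta_j-m_j}\in[w_j,2w_j].
\]
Writing $\partial_a=\partial/\partial\theta_a$, we obtain $\partial_ar\le e^rv_a\beta_a\le\beta_a/2$.
Hence $\partial_am_a\ge w_a(M-1)/2$ and $\partial_a\log w_a\ge(M-3)/(2\theta_a)$.
With \eqref{eq:w},
\begin{equation}\label{eq:sensitive}
\partial_a\sqrt{w_a}\ge cMe^{-M/2}/\varepsilon.
\end{equation}

\paragraph{The benchmark.}
Let $\nu'$ have arm $0$ distributed as $\mathrm{Bernoulli}(e^{-r})$, and have $\theta_a$ replaced by $m_a$ on the other arms.
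By \eqref{eq:system}, its means sum to one and $\KL(\nu_\theta(a)\|\nu'(a))=r$ for every $a$.
The likelihood ratios $e_a=d\nu_\theta(a)/d\nu'(a)$ satisfy $e_0(1)=e^r$ and, for $a\ge1$, $e_a(s)=y_a$ and $e_a(1)=1/w_a$.
Consider
\[
p_0=\lambda e^{-r},\quad b_0=0,\qquad p_a=\frac{\lambda(1-s)}{1/w_a-y_a},\quad b_a=p_ay_a-\lambda s\quad(a\ge1),
\]
with $\lambda>0$ chosen so that $\sum_ap_a=1$.
By \eqref{eq:w}, $b_a\ge0$.
Also $q_a/p_a=e_a$ on the support of $\nu'(a)$, so $\lambda+\sum_ab_a=\sum_a\E_{\nu'(a)}q_a=1$.
This is therefore a strategy, and its growth is $r$.
Hence $I(\nu_\theta)\ge r$.

\subsection{From Regret to Estimation}

For any $z\in\cZ$, let $g_\theta(z)=r-G_{\nu_\theta}(z)$.
Using $\sum_a\E_{\nu'(a)}q_a=1=\sum_ap_a$,
\[
g_\theta(z)=(1-e^{-r})b_0+\sum_a\E_{\nu_\theta(a)}\Big[p_a\log\frac{p_a}{q_a/e_a}-p_a+\frac{q_a}{e_a}\Big].
\]
Recall that $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.
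The numbers $1-e^{-r}$, $\theta_a$ and $1-\theta_a$ are all at least $\varepsilon$, so
\begin{equation}\label{eq:hardgap}
\frac{g_\theta(z)}{\varepsilon}\ge b_0+\sum_{a\ge1}\Big[\big(\sqrt{p_a}-\sqrt{q_a(s)/y_a}\big)^2+\big(\sqrt{p_a}-\sqrt{q_a(1)w_a}\big)^2\Big].
\end{equation}
Since $q_a(1)\le1$, the second square and \eqref{eq:w} bound $\sum_{a\ge1}p_a$.
Since $b_a\le q_a(s)/y_a$, the first square then bounds $\sum_{a\ge1}b_a$.
Altogether,
\begin{equation}\label{eq:mass}
\sum_{a\ge1}p_a+\sum_{a\ge0}b_a\le Cke^{-M}+Cg_\theta(z)/\varepsilon.
\end{equation}

Define $\widehat\omega_a(z)=\sqrt{p_a/q_a(1)}$ if $\lambda\ge1/2$, and $\widehat\omega_a(z)=0$ otherwise.
Then
\begin{equation}\label{eq:estimation}
g_\theta(z)\ge c\,\varepsilon\sum_{a\ge1}\big(\widehat\omega_a(z)-\sqrt{w_a}\big)^2.
\end{equation}
For $\lambda\ge1/2$, this follows from \eqref{eq:hardgap} because $q_a(1)\ge1/2$.
For $\lambda<1/2$, we have $\sum_ab_a>1/2$, so \eqref{eq:mass} gives $g_\theta(z)\ge c\varepsilon\ge c\varepsilon\sum_{a\ge1}w_a$.

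\subsection{Completing the Proof}

Draw the $\theta_a$ independently from the $\mathrm{Beta}(3,3)$ distribution rescaled to $[\varepsilon,(1+1/M)\varepsilon]$.
This prior has Fisher information $40M^2/\varepsilon^2$ in each coordinate.
From now on, expectations include $\theta$.
By \eqref{eq:dominate} and $I(\nu_\theta)\ge r$, the average regret is at least
\[
\mathcal R=\sum_{t\le T}\E g_\theta(z_t).
\]
We show that $\mathcal R\ge ckM^3$, and may assume that $\mathcal R\le kM^3$.
Then \eqref{eq:mass} gives
\[
\frac1k\sum_{a\ge1}\E N_{t-1}(a)\le C\big(te^{-M}+M^3/\varepsilon\big).
\]

The score of the history in $\theta_a$ is a sum of martingale differences.
Its Fisher information after $t-1$ rounds is therefore $\E_\theta N_{t-1}(a)/(\theta_a(1-\theta_a))$.
Apply Lemma~\ref{lem:vantrees} to each term of \eqref{eq:estimation}, using \eqref{eq:sensitive}, and then apply Jensen's inequality over the arms:
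\[
\E g_\theta(z_t)\ge c\sum_{a\ge1}\frac{M^2e^{-M}}{\E N_{t-1}(a)+M^2/\varepsilon}\ge\frac{ckM^2}{t+M^3e^M/\varepsilon}\ge\frac{ckM^2}{t+e^{4M}}.
\]
Summing over $t\le T=e^{5M}$ gives $\mathcal R\ge ckM^3$.
Some $\nu_\theta$ therefore has regret at least $cK\log^3T$.

Finally, generate a fixed design by drawing all $KT$ potential outcomes independently from this $\nu_\theta$.
The average of $\E\log W_T$ over such designs equals its value under $\nu_\theta$.
The average benchmark is at least $TI(\nu_\theta)$, because the expectation of a supremum is at least the supremum of the expectations.
So some fixed design has regret at least as large. \qed

\section{Supporting Lemmas}

\begin{lemma}\label{lem:elementary}
The function $\varphi$ is even and convex, and $\varphi(y)\le|y|$.
For all real $y,y',v$ and all $x\ge0$:
\begin{enumerate}
\item[(i)] $\varphi(2y)\le4\varphi(y)$, \ $\varphi(y+y')\le2\varphi(y)+2\varphi(y')$, \ and \ $\varphi(y)\varphi(y')\le\varphi(yy')$;
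\item[(ii)] $\frac12(\sqrt x-1)^2\le\varphi(x-1)\le4(\sqrt x-1)^2$;
\item[(iii)] $|v|\le(1+|v|)|e^v-1|$ \ and \ $v^2/(2+|v|)\le\psi(v)\le\frac12v^2e^{|v|}$;
\item[(iv)] $\frac12\varphi(e^v-1)\le\psi(v)\le2(1+|v|)\varphi(e^v-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\ge0$ we have $\varphi(y)=y-1+(1+y)^{-1}$ and $\varphi'(0)=0$, which gives convexity.
Part (i) follows from the definition, convexity, and $1+|yy'|\le(1+|y|)(1+|y'|)$.
Part (ii) holds because $(\sqrt x+1)^2/(1+|x-1|)\in[\frac12,4]$.
Part (iii) follows from Taylor's theorem and the bounds $\frac{2-w}{2+w}\le e^{-w}\le\frac1{1+w}$ for $w\ge0$.

For (iv), let $y=e^v-1$.
Then $\psi(v)=\int_0^y\frac{x}{1+x}\,dx\ge\frac12\varphi(y)$.
If $v\ge0$, then $\log(1+y)\ge y/(1+y)$ gives $\psi(v)\le\varphi(y)$.
If $v=-w<0$, then $\psi(v)\le w^2/(1+w)\le(1+w)y^2\le2(1+w)\varphi(y)$.
\end{proof}

We also use two published results.
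The first is the standard moment comparison that follows from Borell's lemma.
It is trivial for a point mass, and its second claim follows from the first by expanding the exponential.

\begin{lemma}[\citealp{borell}]\label{lem:borell}
Let $\sigma$ be a log-concave probability measure on $\mathbb R^n$ and let $\chi$ be an affine function.
Then $\|\chi\|_{L^j(\sigma)}\le Cj\,\E_\sigma|\chi|$ for all $j\ge1$.
In particular, there is an absolute $c>0$ such that $\E_\sigma|\chi|\le c$ implies $\E_\sigma e^{|\chi|}\le2$.
\end{lemma}

\begin{lemma}[van Trees inequality; \citealp{gill}]\label{lem:vantrees}
Let $\theta$ have independent coordinates on compact intervals.
Suppose each has a continuously differentiable density that vanishes at the endpoints and has Fisher information $J_0$.
Suppose the data take values in a finite set, with positive probabilities that are continuously differentiable in $\theta$, and have Fisher information $J_a(\theta)$ in coordinate $a$.
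Then every estimator $\widehat\omega$ of a continuously differentiable function $\omega(\theta)$ satisfies
\[
\E\big(\widehat\omega-\omega(\theta)\big)^2\ge\frac{\big(\E\,\partial_a\omega(\theta)\big)^2}{\E J_a(\theta)+J_0}.
\]
\end{lemma}

\section{Discussion on the Clipping Level}\label{app:clipping}

Clipping loses a fraction $K\gamma$ of the growth, while learning costs $K\log^2(1/\gamma)\log T$.
The second cost grows so slowly as $\gamma\to0$ that the first can be made negligible without knowledge of the instance.
This is the reason for taking $\gamma$ of order $1/(KT)$ in Theorem~\ref{thm:upper} and $1/(K\log(e/\alpha))$ in Theorem~\ref{thm:size}.

If $T$ is unknown, run \EW{} in epochs of lengths $T_j=2^{2^j}$, $j\ge0$, with $\gamma_j=1/(32KT_j)$.
Reset the weights in each epoch and carry the wealth forward.
The regret is at most the sum of the regrets of the epochs, and \eqref{eq:stopped} also covers an incomplete epoch.
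The quantities $\log T_j$ grow geometrically, and the last is at most $2\log(2T)$.
The total is therefore $O(K\log^3T)$, simultaneously for all $T\ge K$, up to a term $O(K\log^3K\,\log\log(4K))$ from the epochs shorter than $K$.

\end{document}
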